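\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\ms{\mathsf{m}}
\def\er{\mathsf{e}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{A linearly convergent inexact algorithm for stochastic variational inequalities without regularity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact Progressive Hedging Algorithm of Buscaglia, Lotito and Parente converges linearly under an outer Lipschitz condition, at a rate that depends on the instance. We keep its subproblems, impose its relative error test scenario by scenario, and change the coordination step. For every solvable monotone problem with $N$ stages, $n$ variables per scenario and $S$ scenarios, the residual then converges linearly: accuracy $\varepsilon$ takes $(2n\log (2nS))^{O(N)}\log(1/\varepsilon)$ parallel rounds of subproblems. No error bound or smoothness is needed, and the proximal parameter may vary freely in a compact interval. We also prove that an exponent of order $N$ is necessary, even for randomized methods that solve the subproblems exactly.
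\end{abstract}

\section{Introduction}

A variational inequality asks for a point $x$ with $0\in F(x)+N_C(x)$, where $N_C$ is the normal cone to a closed convex set $C$. In the stochastic variational inequalities (SVI) of Rockafellar and Wets \cite{RW}, both $F$ and $C$ depend on a scenario that is revealed in $N$ stages, and each decision may use only past observations. With $S$ scenarios and $n$ variables per scenario the problem has dimension $nS$, and $S$ is usually much larger than $n$.

The progressive hedging algorithm (PHA) of Rockafellar and Sun \cite{RS} works in \emph{rounds}. In each round one proximal subproblem per scenario is solved, in parallel, and the answers are then coordinated. Buscaglia, Lotito and Parente \cite{BLP} introduced an inexact version (IPHA) with a relative error test. Their main theorem identifies it with the hybrid proximal method of \cite{SS} for a rescaled partial inverse \cite{Sp}. It follows that the IPHA converges, and that it does so linearly if the inverse of that operator is outer Lipschitz at zero. The proximal parameter $r$ has to be constant.

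Later work allows free proximal parameters \cite{EWW}, general probability spaces \cite{CHZ}, variable metrics with lagged tolerances \cite{ZYS} and nonsymmetric metrics \cite{BLP2}. The linear rates in \cite{ZYS,BLP2} are local and assume metric subregularity or subtransversality. Without such assumptions, Halpern acceleration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ rounds \cite{Li,YLHLT}.

A logarithmic dependence on $\varepsilon$ is available at a price polynomial in $S$. Cutting planes in the full space \cite{HKS,SFJ} use about $nS\log(1/\varepsilon)$ rounds. For convex minimization, the method of \cite{DJLPY} uses about that many sequential calls to single components, and the iteration bounds of path-following methods grow like $\sqrt S$ \cite{NN,Zh}. Nesting one cutting plane loop per stage, in the spirit of \cite{Bi}, avoids the powers of $S$. However, every loop contributes a factor $\log(1/\varepsilon)$, so the resulting rate is not linear.

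Our aim is to remove the regularity assumption of \cite{BLP} without paying a power of $S$. For fixed tolerances, Theorem \ref{main} bounds the residual after $K$ rounds by a multiple of
\[
2^{-K/\Gamma},\qquad \Gamma=\big(O(n\log (2nS))\big)^{N+3},
\]
for every solvable monotone SVI. To our knowledge, no linear rate that is uniform over the data and polylogarithmic in $S$ was known, even for two stages. Theorem \ref{lower} shows that $n^{N/10}$ rounds can be necessary to reach residual $n^{-N}$, so the order of the exponent is optimal. The rate concerns a new coordination step; it is false for the IPHA itself.

\section{Preliminaries}

Let $\Xi$ be a set of $S$ scenarios $\xi=(\xi_1,\dots,\xi_N)$ with probabilities $p(\xi)>0$. A decision function is a map $x=(x_1,\dots,x_N):\Xi\to\R^n$, where $x_k$ has $n_k\ge1$ components. We identify it with $(\sqrt{p(\xi)}\,x(\xi))_\xi\in\R^{nS}$, so that the expectational norm becomes the Euclidean norm $|\cdot|$. The nonanticipativity subspace $\N$ consists of the functions for which each $x_k$ depends only on $\xi_1,\dots,\xi_{k-1}$, and $\M=\N^\perp$.

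Let $F(\cdot,\xi):\R^n\to\R^n$ be continuous and monotone, and let $C(\xi)$ be nonempty, closed and convex. Then $T_\xi=F(\cdot,\xi)+N_{C(\xi)}$ is maximal monotone. The SVI in extensive form is to find
\begin{equation}\label{svi}
x\in\N,\quad w\in\M\quad\text{with}\quad -w(\xi)\in T_\xi(x(\xi))\quad\text{for all }\xi .
\end{equation}
We assume that its solution set $Z$ is nonempty. The \emph{residual} of $(x,w)\in\N\times\M$ is
\[
\res(x,w)=|x-\tilde x|,\qquad \tilde x(\xi)=(I+T_\xi)^{-1}\big(x(\xi)-w(\xi)\big).
\]
It is the length of an exact PHA step with $r=1$, and it vanishes precisely on $Z$.

Fix $\sigma\in[0,1)$ and $\bar r\ge1$. A \emph{subproblem} is given by a scenario $\xi$ and a point $(\bar x,\bar w)\in\R^{2n}$. To solve it is to find, for some $r\in[1/\bar r,\bar r]$, vectors $\hat x,\hat y$ such that
\begin{equation}\label{sub}
\hat v:=r(\bar x-\hat x)-\bar w\in T_\xi(\hat y),\qquad
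|\hat y-\hat x|^2\le\sigma^2\big(|\bar x-\hat x|^2+|\bar x-\hat y|^2\big).
\end{equation}
This is the inclusion of \cite{BLP}, whose tolerance condition is the expectation of the inequality in \eqref{sub}. The value of $r$ may change arbitrarily between subproblems. A \emph{round} consists of at most one subproblem per scenario, all posed at the same time.

We use Minty's parametrization \cite{BC}. Fix a starting point $(x^0,w^0)\in\N\times\M$ and put $d_0=\dist((x^0,w^0),Z)$. In scenario $\xi$, give the pair $(y,v)$ the coordinates
\[
a=\sqrt{p(\xi)}\,\big(y+v-x^0(\xi)+w^0(\xi)\big),\qquad
b=\sqrt{p(\xi)}\,\big(y-v-x^0(\xi)-w^0(\xi)\big).
\]
Then $\gph T_\xi$ becomes the graph $b=R_\xi(a)$ of a nonexpansive map $R_\xi:\R^n\to\R^n$. The subspace $\N\times\M$ becomes the graph of the orthogonal matrix $U=P_\N-P_\M$. Let $R$ be the product of the maps $R_\xi$. Under the isometry
\begin{equation}\label{iso}
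a\longmapsto (x,w)=(x^0+P_\N a,\ w^0-P_\M a),
\end{equation}
problem \eqref{svi} reads $R(a)=Ua$, and $\res=\frac12|R(a)-Ua|$. In particular, the residual is $1$-Lipschitz.

Put $t=(1-\sigma^2)/(2\bar r)$. For $\Delta y=\hat y-\bar x$ and $\Delta v=\hat v+\bar w$ we have $\hat y-\hat x=\Delta y+\Delta v/r$. So \eqref{sub} gives $\langle\Delta y,\Delta v\rangle\le-t(|\Delta y|^2+|\Delta v|^2)$, and therefore $|\Delta y+\Delta v|^2\le(1-2t)|\Delta y-\Delta v|^2$. Thus, for any $(a,b)\in\R^{2n}$, one subproblem yields a point $(a',R_\xi(a'))$ with
\begin{equation}\label{rel}
|a'-a|\le(1-t)\,|R_\xi(a')-b| .
\end{equation}

We also need the center of gravity method \cite{NY}. In the proofs, the constants in $O(\cdot)$ are universal unless they are said to depend on the instance.

\begin{theorem}\label{cg}
Let $B_0\subset\R^d$ be a ball of radius $\Lambda$, and let $0<\varrho\le\Lambda/2$. While $B_j$ has positive volume, let $y_j$ be its centroid and let $B_{j+1}=B_j\cap H_j$, where $H_j$ is any convex set with $y_j\notin H_j$. After $O(d\log(\Lambda/\varrho))$ steps, the remaining set contains no ball of radius $\varrho$.
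\end{theorem}
\begin{proof}
By Gr\"unbaum's inequality \cite{Gr}, each step multiplies the volume by at most $1-\exp(-1)$.
\end{proof}

\section{Rescaled Inexact Progressive Hedging for SVIs}

The algorithm replaces one problem of accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ problems whose accuracy does not depend on $\varepsilon$. Between them it changes coordinates in each scenario. This pattern comes from path-following and smoothing methods \cite{NN,CM}. Here no barrier is available, and the coordinates are learned from secants of the scenario operators.

We first regularize. For $0<\mu\le t$ and $\rho>0$, let $\Pi$ be the projection onto the ball of radius $2\rho$ about $0\in\R^n$, and define
\begin{equation}\label{Q}
Q_\xi=\phi\circ R_\xi,\qquad \phi(b)=(1-t)b+(t-\mu)\Pi(b).
\end{equation}
The map $\phi$ is $(1-\mu)$-Lipschitz and $(1-t)$-strongly monotone, hence bijective. For $u=(u_a,u_b)\in\R^{2n}$ write
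\[
[u,u']=\langle u_a,u_a'\rangle-\langle u_b,u_b'\rangle,\qquad \pi(u)=[u,u].
\]
Then $|[u,u']|\le|u||u'|$ and $|\pi(u)-\pi(u')|\le|u-u'|(|u|+|u'|)$. Any two points $g,g'$ of $\gph Q_\xi$ satisfy $\pi(g-g')\ge0$. Applying \eqref{rel} at $(\zeta_a,\phi^{-1}(\zeta_b))$ shows that, for any $\zeta\in\R^{2n}$, one subproblem yields
\begin{equation}\label{oracle}
g\in\gph Q_\xi\quad\text{with}\quad\pi(\zeta-g)\le0 .
\end{equation}

A \emph{chart} is a family of changes of variables $\zeta\mapsto\Theta_\xi(\zeta-c_\xi)/s$, one for each scenario. Here each $\Theta_\xi$ is linear and preserves $\pi$, the \emph{center} $c$ lies in $\gph U$, and $s>0$ is the \emph{scale}. By Kirszbraun's theorem \cite{BC}, the graphs of nonexpansive maps $\R^n\to\R^n$ are exactly the maximal sets on which $\pi(g-g')\ge0$. So a chart carries $\gph Q_\xi$ to another such graph. It carries $\gph U$ to a subspace of dimension $nS$ on which
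\begin{equation}\label{null}
\textstyle\sum_\xi\pi(\zeta_\xi)=0 ,
\end{equation}
that is, to the graph of another orthogonal matrix. When working in a chart we keep the names $Q_\xi$ and $U$. Property \eqref{oracle} holds in every chart.

Fix the constants
\begin{gather*}
\ell=\lceil\log_2(128nS/t)\rceil,\qquad \theta=2^{-\ell},\qquad \nu=\sqrt\theta,\qquad m=12n\ell,\\
\alpha=(\theta/m)^{3/2},\qquad D=3S/\alpha,\qquad \omega=\theta/(16D^2).
\end{gather*}
Note that $S\theta\le1/128$ and $\log(1/\omega)=O(\ell)$. We call a chart \emph{good} if, in its coordinates,
\begin{equation}\label{good}
\alpha|g|\le\pi(g)+1\qquad\text{for all }\xi\text{ and all }g\in\gph Q_\xi .
\end{equation}
In a good chart $|Q_\xi(0)|\le1$.

\begin{algo}[Rescaled Inexact Progressive Hedging]\label{alg}\
\begin{enumerate}
\item \emph{Initialization.} Choose $(x^0,w^0)\in\N\times\M$ and $\bar\rho>0$. Set $k=1$.

\item \emph{Regularization.} Define $Q$ by \eqref{Q} with $\mu=\mu_k:=\theta^{2^k}$ and $\rho=\bar\rho/\mu$. Take the chart with $\Theta_\xi=I$, $c=0$ and $s=4\rho/t$.

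\item \emph{Phases.} Repeat (a) and (b) $4\log_2(1/\mu)$ times, always in the current chart.

(a) \emph{Probing.} Set $\Sigma_\xi(u)=\theta^4|u|^2$ for all $\xi$. For $j=1,\dots,m$:
\begin{itemize}
\item For each $\xi$, if some $u$ has $2\theta^2\pi(u)>3\Sigma_\xi(u)$, put $h_\xi=u_a/|u_a|$. Otherwise let $h_\xi$ be any unit vector. Define
\[
V_\xi(a)=\tfrac12\big(Q_\xi(a+\nu h_\xi)+Q_\xi(a-\nu h_\xi)\big).
\]
\item Using Proposition \ref{nested}, compute $\hat a$ within $\omega$ of the solution of
\begin{equation}\label{smooth}
Ua=(1-\omega)V(a),
\end{equation}
and put $c^j=(\hat a,U\hat a)$.
\item Using Proposition \ref{eval}, compute $b^\pm_\xi$ within $\omega$ of $Q_\xi(\hat a_\xi\pm\nu h_\xi)$. Let $h'_\xi$ be the projection of $(b^+_\xi-b^-_\xi)/(2\nu)$ onto the unit ball. Put $d^j_\xi=(h_\xi,h'_\xi)$ and add $[d^j_\xi,u]^2$ to $\Sigma_\xi(u)$.
\end{itemize}

(b) \emph{Rescaling.} Find linear maps $\Theta_\xi$ that preserve $\pi$ and satisfy
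\begin{equation}\label{Theta}
|\Theta_\xi u|^2\le3\theta^{-2}\Sigma_\xi(u)-\pi(u)\quad\text{for all }u.
\end{equation}
With $\bar c=\frac1m\sum_jc^j$, pass to the coordinates $2\Theta_\xi\big(\zeta-(1-2\theta)\bar c_\xi\big)$.

\item \emph{Update.} Let $(a,Ua)$ be the center of the last chart, in the original coordinates. Project $a$ onto the ball of radius $\rho$ about $0$ to get $a^k$, and define $(x^k,w^k)$ by \eqref{iso}. Increase $k$ by one and go to step 2.
\end{enumerate}
\end{algo}

Each phase halves the scale. The procedures in the next two propositions have prescribed maximal lengths, so they can be run in any chart. Their accuracy is guaranteed when the chart is good.

A chart may be very ill conditioned relative to the metric of \eqref{sub}. The first proposition shows that this costs nothing in a good chart. Its proof uses a model of Fitzpatrick type \cite{Fi}.

\begin{proposition}\label{eval}
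In a good chart, let $0<\delta\le\alpha$ and $|a|\le1/\delta$. Then $Q_\xi(a)$ can be computed within $\delta$ from $O(n\log(1/\delta))$ subproblems of scenario $\xi$.
\end{proposition}
\begin{proof}
The point $\zeta^*=(a,Q_\xi(a))$ lies in the ball $B_0\subset\R^{2n}$ of radius $3/\delta$ about $0$. Apply Theorem \ref{cg} with $\varrho=\delta^5/24$. At the centroid $\zeta_j$ obtain $g_j$ from \eqref{oracle}, and put
\[
f_j(\zeta)=|\zeta_a-a|^2-\pi(\zeta-g_j),\qquad H_j=\{f_j<0\}.
\]
The function $f_j(\zeta)-|\zeta_b|^2$ is affine and $f_j(\zeta_j)\ge0$, so $H_j$ is admissible. Let $f=\max_jf_j$. Then $f(\zeta^*)\le0$.

If $|\zeta|\le\delta/2$, then \eqref{good} gives
\[
-\pi(\zeta-g_j)\le1-\alpha|g_j|+2|\zeta||g_j|+|\zeta|^2\le2,
\]
so $f(\zeta)\le6/\delta^2$. Let $\hat\zeta$ minimize $f$ on $B_0$, and suppose that $f(\hat\zeta)<-\delta^2$. With $\lambda=\delta^4/12$, convexity gives $f((1-\lambda)\hat\zeta+\lambda\zeta)<0$ whenever $|\zeta|\le\delta/2$. These points form a ball of radius $\varrho$ that survives all cuts, which is impossible. Hence $f(\hat\zeta)\ge-\delta^2$. Since $f(\zeta)-|\zeta_b|^2$ is convex and $\hat\zeta$ is a minimizer,
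\[
|Q_\xi(a)-\hat\zeta_b|^2\le f(\zeta^*)-f(\hat\zeta)\le\delta^2. \qedhere
\]
\end{proof}

The next proposition is the only place where the scenario tree is used.

\begin{proposition}\label{nested}
In a good chart, the solution of \eqref{smooth} can be computed within $\omega$ in $(O(n\ell))^{N+2}$ rounds.
\end{proposition}
\begin{proof}
For $0\le k\le N$, a \emph{$k$-cell} is a class of scenarios with the same $(\xi_1,\dots,\xi_k)$. In the original coordinates let
\[
\N_k=\{x\in\N:x_1=\dots=x_k=0\},\qquad U_k=2P_{\N_k}-I .
\]
Then $U_0=U$, and $U_k$ is block diagonal with respect to the $k$-cells. On each $(k-1)$-cell, $U_k-U_{k-1}$ has rank $n_k$. Applying the linear maps $\Theta_\xi$ of the chart to the graphs of the $U_k$ gives new orthogonal matrices, again denoted by $U_k$. Both properties persist, because the maps act scenario by scenario and the rank is the codimension of $\gph U_k\cap\gph U_{k-1}$ in $\gph U_k$ on the cell.

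Put $q=1-\omega$ and $\delta_k=\omega^{3k+1}$. The \emph{task of level $k$} is the following: given a $k$-cell and a vector $\eta$ with $|\eta|\le1/\delta_k$, compute within $\delta_k$ the solution $a^*$ of
\[
U_ka-qV(a)=\eta
\]
on that cell. We need level $0$ with $\eta=0$. Since $V$ is nonexpansive, $a^*$ exists and is unique, and
\begin{equation}\label{eb}
\omega|a-a^*|\le|U_ka-qV(a)-\eta|\quad\text{for all }a.
\end{equation}
For a task of accuracy $\delta$, set $\Lambda=2/(\delta\omega)$ and $e=\delta\omega^2/25$. As $|V(0)|\le2\sqrt S\le1/\delta$, we have $|a^*|\le\Lambda$.

We use one search argument twice. Let $y^*\in\R^d$ with $|y^*|\le\Lambda$. Suppose that each query $y$ with $|y|\le2\Lambda$ yields a vector $g$ satisfying, for some number $\Delta=\Delta(y)\ge0$,
\begin{equation}\label{cut}
|g|\le20\Lambda/\omega,\qquad \omega\Delta^2\le2\langle g,y-y^*\rangle+4e\Delta .
\end{equation}
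Apply Theorem \ref{cg} to the ball of radius $2\Lambda$, with the cuts $\{y':\langle g,y-y'\rangle>0\}$ and $\varrho=e^2/(8\Lambda)$. Some cut removes a point within $\varrho$ of $y^*$. At that query $2\langle g,y-y^*\rangle\le2\varrho|g|\le5e^2/\omega$. So one of $O(d\log(1/\delta))$ queries has
\begin{equation}\label{small}
\Delta\le5e/\omega .
\end{equation}

\emph{Level $N$.} The cell is a single scenario. The map $\Phi(y)=y-U_N^\top(qV(y)+\eta)$ is $\omega$-strongly monotone and $2$-Lipschitz, and it vanishes at $a^*$. By Proposition \ref{eval}, we obtain $g$ within $e$ of $\Phi(y)$ from $O(nN\ell)$ subproblems. Then \eqref{cut} holds with $y^*=a^*$ and $\Delta=|y-a^*|$. By \eqref{small}, the query with the least $|g|$ has $|g|\le11e/\omega$. By \eqref{eb}, it is within $12e/\omega^2\le\delta_N$ of $a^*$. This level takes $O((nN\ell)^2)$ rounds.

\emph{Level $k-1$ from level $k$.} On the given cell let $G=U_k-U_{k-1}$, $W=(\ker G)^\perp$ and $y^*=P_Wa^*$. Thus $\dim W=n_k$ and $\|G\|\le2$. For $y\in W$ with $|y|\le2\Lambda$, let $a(y)$ solve
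\[
U_ka-qV(a)=\eta+Gy .
\]
Then $a(y^*)=a^*$. This equation splits over the $k$-cells, and its right side has norm at most $5\Lambda\le1/\delta_k$. Solving the tasks of level $k$ in parallel gives $\hat a$ with $|\hat a-a(y)|\le\sqrt S\delta_k\le e$.

Write $u=y-y^*$, $z=a(y)-a^*$ and $\Delta=|z|$. Subtracting the equations gives $|U_kz-Gu|\le q\Delta$. Hence $\omega\Delta\le|Gu|\le2\Delta$. Since $U_k$ and $U_{k-1}$ are orthogonal, $|Gu|^2=2\langle U_ku,Gu\rangle$, and $\langle U_kv,Gu\rangle=0$ for $v\in\ker G$. Squaring the inequality and using $a^*-y^*\in\ker G$, we get
\[
\omega\Delta^2\le2\langle U_k(z-u),Gu\rangle=2\langle U_k(a(y)-y),Gu\rangle .
\]
So $g=G^\top U_k(\hat a-y)\in W$ satisfies the second condition in \eqref{cut}. The first follows from $\Delta\le6\Lambda/\omega$.

At a query satisfying \eqref{small}, $|G(\hat a-y)|\le2e+4\Delta\le22e/\omega$. We return the vector $\hat a$ of the query that minimizes $|G(\hat a-y)|$. For that query,
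\[
|U_{k-1}a(y)-qV(a(y))-\eta|=|G(y-a(y))|\le24e/\omega .
\]
By \eqref{eb}, $|\hat a-a^*|\le25e/\omega^2=\delta_{k-1}$.

This step multiplies the number of rounds by $O(n_kk\ell)$. The result follows from $\prod_kn_kk\le(n/N)^NN!\le n^N$ and $N^2\le4^N$.
\end{proof}

The central point is that a phase halves the scale while keeping the same constant $\alpha$. The choice of the directions $h_\xi$ is analyzed by determinant doubling, as for barycentric spanners \cite{AK}.

\begin{proposition}\label{phase}
The maps in \eqref{Theta} always exist. If a phase starts in a good chart, then it ends in a good chart.
\end{proposition}
\begin{proof}
We omit the index $\xi$ when only one scenario is involved.

\emph{Existence of $\Theta$.} Suppose that $2\theta^2\pi(u)>3\Sigma(u)$ and $h=u_a/|u_a|$. Since $\theta^2|u|\le\Sigma(u)^{1/2}$, the new vector $d=(h,h')$ satisfies
\[
[d,u]\ge|u_a|-|u_b|\ge\frac{\pi(u)}{\sqrt2\,|u|}>\Sigma(u)^{1/2}.
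\]
So the update at least doubles $\det\Sigma$. The forms $\Sigma$ increase. Hence, if $2\theta^2\pi\le3\Sigma$ failed after the last step, it would have failed at every step, and $(\det\Sigma)^{1/(2n)}\ge2^{6\ell}\theta^4=4^\ell$. But the trace gives $(\det\Sigma)^{1/(2n)}\le\theta^4+m/n\le13\ell$. This is a contradiction, as $\ell\ge7$.

Therefore $B=3\theta^{-2}\Sigma-\pi$ is positive definite and $B\ge|\pi|$. In a suitable basis $B(u)=\sum u_i^2$ and $\pi(u)=\sum\lambda_iu_i^2$, where $0<|\lambda_i|\le1$, the first $n$ coefficients are positive and the others negative. Take $\Theta u=(|\lambda_i|^{1/2}u_i)_i$.

\emph{The probes are close to the graph.} Assume now that the chart is good, and let $a$ solve \eqref{smooth}. The two graph points above $a_\xi\pm\nu h_\xi$ have the form $z_\xi\pm\nu\tilde d_\xi$, where $z_\xi=(a_\xi,V_\xi(a_\xi))$ and $\tilde d_\xi=(h_\xi,\tilde h_\xi)$ with $|\tilde h_\xi|\le1$. Averaging \eqref{good} at these points gives $\alpha|z_\xi|\le\pi(z_\xi)+2$. Also $\sum_\xi\pi(z_\xi)=|a|^2-|V(a)|^2\le0$. Hence $\sum_\xi|z_\xi|\le2S/\alpha$, and $|Ua-V(a)|=\omega|V(a)|\le\omega D$.

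It follows that $|c^j_\xi-z_\xi|\le(2+D)\omega$ and $\nu|d^j_\xi-\tilde d_\xi|\le2\omega$. So each of the $2m$ points
\[
g^{j\pm}=c^j\pm\nu d^j
\]
is within $\delta:=\theta/(8D)$ of a point of the graph, and all these points have norm at most $D$. Consequently,
\begin{equation}\label{approx}
\begin{gathered}
\pi(g^{i\pm}-g^{j\pm})\ge-\theta,\qquad \pi(g^{j\pm})\ge-2,\\
\pi(\zeta-g^{j\pm})\ge-2\delta(|\zeta|+D)\quad\text{for }\zeta\in\gph Q_\xi ,
\end{gathered}
\end{equation}
where the signs are chosen independently.

\emph{Comparison of two probes.} The four numbers $\pi(g^{i\pm}-g^{j\pm})+\theta$ are nonnegative, and their mean is at most $\pi(c^i-c^j)+3\theta$. So $\pi(c^i-c^j)\ge-3\theta$ in every scenario. By \eqref{null}, $\pi(c^i-c^j)\le3(S-1)\theta$, and the mean is at most $3S\theta$.

Averaging over the first sign only gives two nonnegative numbers with sum at most $6S\theta$ and difference $4\nu[d^j,c^i-c^j]$. Averaging over $i$, we obtain
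\begin{equation}\label{cross}
|[d^j,\bar c-c^j]|\le\frac{3S\theta}{2\nu}.
\end{equation}
Let $v$ be the mean of the $2m$ numbers $\pi(g^{j\pm}-\bar c)$. It is half the mean of all the $\pi(g^{i\pm}-g^{j\pm})$, so $v\le\frac32S\theta$.

\emph{A bound in the new norm.} Let $\zeta\in\R^{2n}$ and $\epsilon\ge0$ satisfy $\pi(\zeta-g^{j\pm})\ge-\epsilon$ for all probes. Put
\[
u=\zeta-\bar c,\qquad E=\pi(u)+\epsilon+5S\theta .
\]
The $2m$ nonnegative numbers $\pi(\zeta-g^{j\pm})+\epsilon$ have mean $\Psi=\pi(u)+v+\epsilon$. Thus $0\le\Psi\le E-3S\theta$ and $-\pi(u)\le1+\epsilon$. The two numbers with index $j$ differ by $4\nu|[d^j,\zeta-c^j]|$, which is therefore at most $2m\Psi$. With \eqref{cross} this gives $|[d^j,u]|\le mE/(2\nu)$. By \eqref{Theta},
\[
|\Theta u|^2\le3\theta^2|u|^2+\frac{3m^3}{4\theta^3}E^2+1+\epsilon ,
\]
and so
\begin{equation}\label{key}
\alpha|\Theta u|\le2\alpha\theta|u|+E+\alpha(1+\epsilon).
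\end{equation}

By \eqref{approx}, we may take $\zeta=0$ and $\epsilon=2$. Then $-\pi(\bar c)\le3$ in every scenario. So \eqref{null}, \eqref{key} and $\alpha|\bar c|\le\alpha D=3S$ give
\begin{equation}\label{center}
\pi(\bar c)\le3(S-1),\qquad \alpha|\Theta\bar c|\le6S\theta+3S+3\alpha\le4S .
\end{equation}

\emph{The new chart is good.} Let $\zeta\in\gph Q_\xi$. Take $\epsilon=2\delta(|\zeta|+D)$, which satisfies $2\epsilon\le\alpha\theta|\zeta|+\theta$, and put $u'=\zeta-(1-2\theta)\bar c=u+2\theta\bar c$. By \eqref{key} and \eqref{center},
\[
\tfrac\alpha2|\Theta u'|\le\alpha\theta|\zeta|+\tfrac12E+\epsilon+8S\theta .
\]
By \eqref{good}, \eqref{center} and $E\ge0$,
\begin{align*}
\pi(u')&=(1-2\theta)\pi(u)+2\theta\pi(\zeta)-2\theta(1-2\theta)\pi(\bar c)\\
&\ge\tfrac12E-\epsilon+2\alpha\theta|\zeta|-11S\theta .
\end{align*}
Subtracting, $\frac\alpha2|\Theta u'|-\pi(u')\le20S\theta<\frac14$. Multiplied by $4$, this is \eqref{good} for the new coordinates $2\Theta u'$ of $\zeta$.
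\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is a universal constant $C_0$ with the following property. Suppose that \eqref{svi} is monotone and solvable, and let
\[
\Gamma=(C_0n\ell)^{N+3},\qquad \ell=\Big\lceil\log_2\frac{256\,nS\bar r}{1-\sigma^2}\Big\rceil .
\]
Algorithm \ref{alg} completes its first iterate within $\ell\Gamma$ rounds. If $(x^k,w^k)$, $k\ge1$, is the last iterate completed within $K$ rounds, then
\begin{equation}\label{rate}
\res(x^k,w^k)\le2\max\{\bar\rho,\ d_0^2/\bar\rho\}\;2^{-K/\Gamma}.
\end{equation}
Moreover, the iterates converge to the solution $(x^*,w^*)$ nearest to $(x^0,w^0)$.
\end{theorem}
\begin{proof}
By Propositions \ref{eval} and \ref{nested}, we can choose $C_0$ so that a phase takes at most $\Gamma/16$ rounds. Iteration $k$ has $4\ell2^k$ phases, which gives the first claim. The first $k+1$ iterations have fewer than $16\log_2(1/\mu_k)$ phases. Hence
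\begin{equation}\label{mu}
\mu_k\le2^{-K/\Gamma}.
\end{equation}

We recall the standard estimates for Browder's approximating curve \cite{BC}, in the original coordinates. Identify $Z$ with its preimage under \eqref{iso}. It is closed and convex; let $a^*$ be its point of least norm, so $|a^*|=d_0$. Let $a_\mu$ solve $(1-\mu)R(a)=Ua$, and put $z=UR(a_\mu)=a_\mu/(1-\mu)$. From $|z-a^*|\le|a_\mu-a^*|$ we get $(2-\mu)|z|^2\le2\langle z,a^*\rangle$. Thus
\[
|R(a_\mu)|\le2d_0,\qquad \res(a_\mu)\le\mu d_0,\qquad |a_\mu|^2\le\langle a_\mu,a^*\rangle .
\]
In particular $|a_\mu|\le d_0$. Since $d_0\le|a_\mu|+\dist(a_\mu,Z)$, also
\begin{equation}\label{tik}
|a_\mu-a^*|^2\le d_0^2-|a_\mu|^2\le2d_0\dist(a_\mu,Z).
\end{equation}

Consider an iteration with $\rho\ge d_0$. The projection in \eqref{Q} is inactive at $a_\mu$, so $Q(a_\mu)=Ua_\mu$. Since $|R(0)|\le2d_0$, every $g=(a,b)\in\gph Q_\xi$ satisfies $|b|\le(1-t)|a|+2\rho$, and hence $|b|^2\le(1-t)|a|^2+4\rho^2/t$. With $s=4\rho/t$ and $\alpha^2\le t$, this yields
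\[
\pi(g)\ge\frac t2|g|^2-\frac{6\rho^2}t\ge\alpha s|g|-\frac{\alpha^2s^2}{2t}-\frac{6\rho^2}t\ge\alpha s|g|-s^2 .
\]
So the first chart is good. By Proposition \ref{phase}, so is the last one. Its scale is $s'=4\rho\mu^4/t$; let $c=(a,Ua)$ be its center.

In the original coordinates, \eqref{good} implies $\pi(g-c_\xi)\ge-s'^2$ on $\gph Q_\xi$. Taking $g=(a_\xi,Q_\xi(a_\xi))$ gives $|Q(a)-Ua|\le\sqrt S\,s'\le\rho\mu^3$. As $Q$ is $(1-\mu)$-Lipschitz, $|a-a_\mu|\le\rho\mu^2$. The projection in step 4 does not increase this distance, so
\begin{equation}\label{near}
|a^k-a_{\mu_k}|\le\mu_k\bar\rho,\qquad \res(a^k)\le\mu_k(\bar\rho+d_0).
\end{equation}

If instead $\rho<d_0$, then $\res(a^k)\le|a^k-a^*|\le2d_0\le2\mu_kd_0^2/\bar\rho$. In both cases \eqref{rate} follows from \eqref{mu}.

Finally, \eqref{near} holds for all large $k$. The points $a_\mu$ are bounded and their residuals tend to zero, so $\dist(a_\mu,Z)\to0$. By \eqref{tik}, $a^k\to a^*$.
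\end{proof}

\begin{corollary}\label{cor}
Suppose that $\dist(\cdot,Z)\le L\res(\cdot)^\gamma$ near $(x^*,w^*)$, for some $L>0$ and $\gamma\in(0,1]$. Then there is a constant $L'$, depending on the instance, such that
\[
|(x^k,w^k)-(x^*,w^*)|\le L'\,2^{-\gamma K/(2\Gamma)}.
\]
The hypothesis holds with $\gamma=1$ under the outer Lipschitz condition of \cite{BLP}. It holds with some $\gamma$ whenever all $F(\cdot,\xi)$ and $C(\xi)$ are semialgebraic.
\end{corollary}
\begin{proof}
The estimate follows from \eqref{mu}, \eqref{tik} and \eqref{near}.

Let $T$ be the partial inverse of the product of the $T_\xi$ with respect to $\N$. Up to an invertible rescaling, the condition of \cite{BLP} says that $\dist(z',T^{-1}(0))\le L_1|v|$ for all sufficiently small $v\in T(z')$. For $z=x-w$ and $z'=(I+T)^{-1}z$ we have $z-z'\in T(z')$ and $|z-z'|=\res(x,w)$. So the hypothesis holds with $L=1+L_1$ and $\gamma=1$.

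For semialgebraic data, $\res$ and $\dist(\cdot,Z)$ are continuous semialgebraic functions with the same zeros. The hypothesis is then the \L ojasiewicz inequality on a compact ball \cite{BCR}.
\end{proof}

The IPHA does not have these properties, even for $n=S=1$, $C=\R$ and exact subproblems. For $F(x)=x^3$ its iterates decay like $k^{-1/2}$. For $F(x)=\lambda x$ with $\lambda>0$ the outer Lipschitz condition holds, but the ratio $r/(r+\lambda)$ can be arbitrarily close to $1$. The ratio in Corollary \ref{cor} does not depend on the modulus $L$.

\section{Implementation issues and a lower bound}

If each $F(\cdot,\xi)$ is $L_F$-Lipschitz and $r\ge L_F/\sigma$, one projection solves \eqref{sub}:
\[
\hat y=P_{C(\xi)}\Big(\bar x-\tfrac1r\big(F(\bar x,\xi)+\bar w\big)\Big),\qquad
\hat x=\hat y-\tfrac1r\big(F(\hat y,\xi)-F(\bar x,\xi)\big).
\]
Such large values of $r$ slow down the IPHA, as reported in \cite{BLP}. They enter $\Gamma$ only through a logarithm.

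The coordination consists of linear algebra, centroids in dimension at most $2n$, and the explicit convex programs in $2n$ variables of Proposition \ref{eval}. Centroids can be avoided by using the ellipsoid method \cite{NY}, for which the conclusion of Theorem \ref{cg} takes $O(d^2\log(\Lambda/\varrho))$ steps. Theorem \ref{main} then holds with $\Gamma=(C_0n^2\ell)^{N+3}$.

We now show that the exponential dependence on $N$ is unavoidable. Consider any method, possibly randomized, that knows the scenario tree and learns about the data only through rounds of subproblems. We grant it exact solutions, at any points $(\bar x,\bar w)$ and for any $r>0$. It may even replace $r$ by a positive definite matrix, symmetric or not.

\subsection{A family of examples}

The examples hide a sequence of keys, each of which must be known in order to read the next, as in parallel lower bounds such as \cite{Ne}. In a plain chain of this kind errors grow geometrically, so only extremely accurate solutions would reveal the last key. We prevent this growth by combining polynomial designs \cite{NW} with disjunctive formulations \cite{Ba}.

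Fix $N\ge1$ and $M\ge2$, and let $q$ be a power of two with $40MN\le q<80MN$. A \emph{key} is a polynomial of degree at most $10N$ over the field $\mathbb F_q$. There are $q^{10N+1}$ keys, and two distinct keys agree on at most a fraction $\beta=1/(4M)$ of $\mathbb F_q$.

Let $E_\kappa$ be the $q\times q$ matrix with ones at the positions $(i,\kappa(i))$ and zeros elsewhere. Let $\K$ be the convex cone generated by all the $E_\kappa$, and $\K_{ic}$ the cone generated by those with $\kappa(i)=c$. Define the linear functionals
\[
\ms(u)=\frac1q\sum_{i,c}u_{ic},\qquad \er_\kappa(u)=\frac1q\sum_i\sum_{c\ne\kappa(i)}u_{ic}.
\]
Both have norm at most $1$. We have $0\le\er_\kappa\le\ms$ on $\K$, and $\er_\kappa(E_{\kappa'})\ge1-\beta$ for $\kappa'\ne\kappa$.

Each of the $N$ observations is a triple $(l,i,c)\in\{1,\dots,M\}\times\mathbb F_q^2$, and all scenarios are equally likely. Each node of the tree has an input matrix $u$ and an output matrix $u'$. Those of the root are first-stage variables. The decision at a nonterminal node consists of matrices $u_1,\dots,u_{M-1}$ and of the inputs $v_{lic}$ and outputs $v'_{lic}$ of its children. With $u_0=u$ and $u_M=u'$, the constraints of the node are, for all $l,i,c$,
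\begin{equation}\label{node}
\begin{gathered}
v_{lic}\in\K_{ic},\qquad v'_{lic}\in\K,\qquad \ms(v_{lic})=\ms(v'_{lic}),\\
\textstyle\sum_cv_{lic}=u_{l-1},\qquad \sum_cv'_{lic}=u_l .
\end{gathered}
\end{equation}
Thus $S=(Mq^2)^N$ and $2Mq^4\le n\le3NMq^4$.

Let $H=M^N$. Give the root the interval $[0,H]$, and give the child $(l,i,c)$ of a node the $l$th of $M$ equal parts of its parent's interval. A terminal node, or scenario, has an interval $[s-1,s]$; we call $s$ its \emph{rank}. An instance is specified by keys $\kappa_0,\dots,\kappa_H$. The constraints of a terminal node of rank $s$ are
\begin{equation}\label{leaf}
\er_{\kappa_s}(u')\le2\er_{\kappa_{s-1}}(u),\qquad
\ms(u')\le2\er_\kappa(u)\quad\text{for all }\kappa\ne\kappa_{s-1}.
\end{equation}
Let $F\equiv0$, and let $C(\xi)$ be the polyhedron defined by the constraints of all nodes on the path of $\xi$. For scenarios of rank $1$ we also require the input of the root to be $E_{\kappa_0}$.

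Each instance has a solution with $w=0$ and with all entries of $x$ in $\{0,1\}$. To build it, give the root the pair $(E_{\kappa_0},E_{\kappa_H})$. At a node with a nonzero pair, let $u_0,\dots,u_M$ be the matrices of the keys at the division points of its interval. If $u_{l-1}=E_\kappa$, pass $(u_{l-1},u_l)$ to the children $(l,i,\kappa(i))$. Set all other variables to zero.

\subsection{Number of rounds}

\begin{theorem}\label{lower}
The instances above have $n\le(50MN)^5$, $S\le n^N$ and a solution of norm at most $\sqrt n$. For every method that uses fewer than $M^N$ rounds, there is an instance on which its output $(x,w)\in\N\times\M$ satisfies $\res(x,w)\le n^{-N}$ with probability at most $1/40$.
\end{theorem}
\begin{proof}
\emph{An accurate output determines the last key.} For a node with interval $[s,s']$, define its \emph{defect} as $f=\er_{\kappa_{s'}}(u')-2\er_{\kappa_s}(u)$. This linear functional has norm at most $3$.

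Assume \eqref{node} at a nonterminal node. Fix $l$, and let $\kappa,\kappa'$ be the keys at the ends of the $l$th subinterval. Let $f_{li}$ be the defect of the child $(l,i,\kappa(i))$, and put $\lambda_i=\sum_{c\ne\kappa(i)}\ms(v_{lic})$. Since $\ms(v_{lic})$ equals the entry $(i,c)$ of $u_{l-1}$, the mean of the $\lambda_i$ is $\er_\kappa(u_{l-1})$. For $c\ne\kappa(i)$ we have $\er_\kappa(v_{lic})\ge(1-\beta)\ms(v_{lic})$ and $\er_{\kappa'}(v'_{lic})\le\ms(v_{lic})$. Therefore
\[
\er_{\kappa'}(u_l)\le\lambda_i+f_{li}+2\big(\er_\kappa(u_{l-1})-(1-\beta)\lambda_i\big).
\]
Averaging over $i$ gives $\er_{\kappa'}(u_l)\le(1+2\beta)\er_\kappa(u_{l-1})+\frac1q\sum_if_{li}$. We chain these inequalities and use $(1+2\beta)^M\le2$ to obtain
\begin{equation}\label{defect}
f\le\sum_{l=1}^M(1+2\beta)^{M-l}\,\frac1q\sum_if_{li}.
\end{equation}
The difference of the two sides is a linear functional of norm at most $3+6M\le9M$. It involves only variables decided at the node or before it.

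Suppose that $\res(x,w)\le n^{-N}$. Then each $x(\xi)$ is within $\eta=\sqrt S\,n^{-N}$ of $C(\xi)$. So at $x$ the terminal defects are at most $3\eta$, and \eqref{defect} holds up to $9M\eta$. By induction, a node $j$ levels above the terminal nodes has defect at most $3(5M)^j\eta$. At the root $\er_{\kappa_0}(u)\le\eta$, and hence $\er_{\kappa_H}(u')\le5(5M)^N\eta$.

For distinct keys $\kappa,\tilde\kappa$, the output of the root satisfies $\er_\kappa(u')+\er_{\tilde\kappa}(u')\ge1-\beta\ge3/4$ on every $C(\xi)$ of rank $1$. So if $(x,w)$ were accurate for two instances differing only in $\kappa_H$, we would have $3/4\le12(5M)^N\eta$. This is false, because $(5M)^N\eta=(5M^{3/2}q/n)^N<1/16$.

\emph{A round reveals one key.} Draw the keys independently and uniformly, and fix the random choices of the method. For a scenario of rank at least $2$, define $C^0(\xi)$ by replacing \eqref{leaf} with the inequalities $\ms(u')\le2\er_\kappa(u)$ for \emph{all} keys $\kappa$. This polyhedron contains $0$, does not depend on the instance, and is contained in $C(\xi)$.

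Consider a fictitious run. In round $j$, scenarios of rank at most $j$ are answered with $C(\xi)$, and the others with $C^0(\xi)$. An answer of the second kind is a point of $C^0(\xi)$ together with a normal vector. By Carath\'eodory's theorem, that vector is a nonnegative combination of the normals of at most $n$ active inequalities. Select such a combination by a fixed rule, and \emph{mark} the keys whose inequalities occur in it. If the scenario has rank $s$ and $\kappa_{s-1}$ is not marked, all these inequalities are valid for $C(\xi)$. The answer is then also the unique solution of the true subproblem.

The marks made in rounds $1,\dots,j$ depend only on $\kappa_0,\dots,\kappa_{j-1}$, and there are at most $nSH$ of them. The fictitious and true runs agree unless, for some $j<H$, the key $\kappa_j$ is among these marks. After fewer than $H$ rounds the fictitious output is independent of $\kappa_H$, and by the first part it is accurate for at most one value of $\kappa_H$. Since $nSH^2\le q^{10N}$, the probability of success is at most
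\[
\frac{nSH^2+1}{q^{10N+1}}\le\frac2q\le\frac1{40}.
\]
Averaging over the random choices of the method, we find an instance as claimed.
\end{proof}

For $M\ge50N$ we have $M^N\ge n^{N/10}$. On the same instances $\ell=O(N\log n)$ for fixed $\sigma$ and $\bar r$, so Algorithm \ref{alg}, started at $0$ with $\bar\rho=\sqrt n$, reaches residual $n^{-N}$ in $n^{O(N)}$ rounds. The optimal number of rounds in this regime is therefore $n^{\Theta(N)}$. In particular, no method satisfies Theorem \ref{main} with $\Gamma=(n\ell)^{o(N)}$.

\section{Conclusions and future work}

The inexact subproblems of progressive hedging suffice for linear convergence of the residual on every solvable monotone SVI. The rate does not depend on the operators, the constraints or the probabilities, and it depends only polylogarithmically on the number of scenarios. The exponential dependence on the number of stages is necessary for any method based on rounds of such subproblems.

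These are worst-case results. The constants in Algorithm \ref{alg} are large, and we make no claim about its numerical performance. We do not know the best constant in the exponent, nor whether the factors $\log S$ can be removed. It would also be useful to know whether the rescaling step improves the IPHA in practice when \eqref{smooth} is solved by a cheaper method.

\begin{thebibliography}{99}\small

\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008).

\bibitem{Ba} E. Balas, Disjunctive programming, Ann. Discrete Math. 5 (1979).

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{Bi} J. R. Birge, Decomposition and partitioning methods for multistage stochastic linear programs, Oper. Res. 33 (1985).

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

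\bibitem{BLP} E. L. Buscaglia, P. A. Lotito, L. A. Parente, An inexact algorithm for stochastic variational inequalities, arXiv:2301.10214.

\bibitem{BLP2} E. L. Buscaglia, P. A. Lotito, L. A. Parente, An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities, arXiv:2611.41470.

\bibitem{CM} C. Chen, O. L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996).

\bibitem{CHZ} J. Chen, Z. Huang, H. Zhang, Strong convergence of relaxed inertial inexact progressive hedging algorithm for multi-stage stochastic variational inequality problems, arXiv:2412.05928.

\bibitem{DJLPY} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

\bibitem{EWW} J. Eckstein, J.-P. Watson, D. L. Woodruff, Projective hedging algorithms for multistage stochastic programming, supporting distributed and asynchronous implementation, Oper. Res. 73 (2025).

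\bibitem{Fi} S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988).

\bibitem{Gr} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960).

\bibitem{HKS} Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, J. Complexity 15 (1999).

\bibitem{Li} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).

\bibitem{Ne} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994).

\bibitem{NY} A. Nemirovsky, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{NN} Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

\bibitem{NW} N. Nisan, A. Wigderson, Hardness vs randomness, J. Comput. System Sci. 49 (1994).

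\bibitem{RS} R. T. Rockafellar, J. Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, Math. Program. 174 (2019).

\bibitem{RW} R. T. Rockafellar, R. J-B Wets, Stochastic variational inequalities: single-stage to multistage, Math. Program. 165 (2017).

\bibitem{SFJ} A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

\bibitem{SS} M. V. Solodov, B. F. Svaiter, A unified framework for some inexact proximal point algorithms, Numer. Funct. Anal. Optim. 22 (2001).

\bibitem{Sp} J. E. Spingarn, Partial inverse of a monotone operator, Appl. Math. Optim. 10 (1983).

\bibitem{YLHLT} L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742.

\bibitem{ZYS} M. Zhang, L. Yang, J. Sun, A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities, arXiv:2611.13547.

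\bibitem{Zh} G. Zhao, A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs, Math. Program. 90 (2001).

\end{thebibliography}
\end{document}
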